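# Dictionary Convergence for the Majorization Method without Periodic Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—The majorization method for $\ell_1$ penalized dictionary learning is known to converge when the dictionary and the coefficients are both updated within every window of a fixed number of steps. This paper removes that restriction for the dictionary. Under column-norm or Frobenius-norm bounds, with or without a joint sparsity penalty, the whole sequence of dictionaries converges for all data and every admissible starting point. We require only that both variables are updated infinitely often and that the majorization constants are bounded above. The theorem also covers exact alternating minimization, provided that unused atoms are left in place when their update is undetermined. Neither strong convexity nor uniqueness of the sparse approximations is assumed. The dictionary error decays at least like a power of the number of alternations, with an exponent independent of the schedule. The coefficients approach the solution set of a single lasso problem, but they need not converge: we give an example with eight atoms in which the iterates accumulate on a segment of fixed points.**

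***Index Terms*—Dictionary Learning, Majorization Methods, Block Relaxation, Alternating Minimization, Łojasiewicz Inequality**

## I. Introduction

A dictionary is usually learnt by improving two variables in turn: the sparse coefficients of the training samples and the dictionary itself. Implementations differ in how much work they spend on one variable before returning to the other. Some take a single inexpensive step, while others solve each convex subproblem exactly [2].

Yaghoobi, Blumensath and Davies [1] placed such schemes in a common framework based on majorization. Their main result [1, Proposition B.3] says that the iterates either converge to a fixed point or approach a continuum of fixed points. Its proof requires an *essentially periodic* schedule, in which each variable is updated within every window of a fixed length. For these schedules, later work based on the Łojasiewicz inequality has excluded the continuum [3]–[6].

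That theory does not apply when the inner loops have arbitrary lengths or are solved exactly. A long inner loop may then move a variable far while hardly changing the objective. This can happen to the coefficients when the active atoms are nearly dependent. It can also happen to an atom whose coefficients are close to zero. We determine which of these movements can persist.

### Contributions of the paper

Theorem 1 shows that the dictionary converges under every schedule that updates both variables infinitely often with bounded majorization constants. Any inner loop may be replaced by an exact minimization, with the convention on unused atoms given in Section III-A. The theorem covers both convex admissible sets of [1] and its $q=2$ joint sparsity penalty, and it gives a rate. To our knowledge, convergence of the dictionary in exact alternating minimization for this objective was previously unknown without nondegeneracy assumptions.

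The main step concerns rarely used atoms, whose movement is not controlled by the decrease of the objective during the dictionary update. Such movement raises the correlation of the atom with the residuals, and the *next* coefficient step turns excess correlation into a decrease. This controls the movement everywhere except near a finite set of positions, which is enough for convergence.

Theorem 2 shows that the same conclusion is false for the coefficients, even with constant step sizes. Thus, once periodicity is dropped, the continuum allowed in [1] does occur, and it can occur only in the coefficients.

### Organization of the paper

Section II recalls the updates and earlier convergence results. Section III states the main theorem, and Section IV constructs the example. After the conclusions, Appendix A analyzes one inner loop and Appendix B proves the main theorem.

### Notation

The data, dictionary and coefficients are $Y\in\mathbb R^{d\times L}$, $D\in\mathbb R^{d\times N}$ and $X\in\mathbb R^{N\times L}$. The residual is $R=Y-DX$. The columns of $D$ and $R$ are $d_i$ and $r_j$. For an index set $G$, $D_G$ and $X^G$ contain the corresponding columns of $D$ and rows of $X$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|X\|_1=\sum_{i,j}|x_{ij}|$.

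## II. Dictionary Learning Methods

Fix $\lambda>0$ and $\theta\ge0$, and put $\mu=\lambda/2$. The objective is

$$\phi(D,X)=\|Y-DX\|^2+\lambda\|X\|_1+\theta\sum_i\|d_i\|. \tag{1}$$

Partition the atom indices into groups $G$, with radii $\rho_G>0$. The admissible set is

$$\mathscr D=\{D:\ \|D_G\|\le\rho_G\text{ for every group }G\}.$$

Singleton groups give the column-norm bound, and a single group gives the Frobenius-norm bound. We call $(D^*,X^*)$ a *fixed point* if $X^*$ minimizes $\phi(D^*,\cdot)$ and $D^*$ minimizes $\phi(\cdot,X^*)$ over $\mathscr D$.

### A. Sparse Approximation

A *coefficient step*, with constant $c>0$ satisfying $c\ge\|D\|_{\rm op}^2$, is

$$X^+=\arg\min_Z\ \phi(D,Z)+c\|Z-X\|^2-\|D(Z-X)\|^2. \tag{2}$$

It soft-thresholds $X+D^TR/c$ at level $\mu/c$.

### B. Dictionary Update

A *dictionary step*, with constant $c>0$ satisfying $c\ge\|X\|_{\rm op}^2$, is

$$D^+=\arg\min_{Z\in\mathscr D}\ \phi(Z,X)+c\|Z-D\|^2-\|(Z-D)X\|^2. \tag{3}$$

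Let $x^i\in\mathbb R^L$ denote row $i$ of $X$, written as a column. The optimality conditions for (3) are

$$Rx^i+c(d_i-d_i^+)=\tfrac\theta2\,\xi_i+\gamma_Gd_i^+\qquad(i\in G). \tag{4}$$

Here $\xi_i$ is a subgradient of the norm at $d_i^+$, $\gamma_G\ge0$, and $\gamma_G=0$ unless $\|D_G^+\|=\rho_G$. In particular,

$$d_i^+=s_i\,(d_i+Rx^i/c)\quad\text{for some }s_i\in[0,1]. \tag{5}$$

For $\theta=0$, the step projects each group of $D+RX^T/c$ onto its ball. An exact minimizer of $\phi(\cdot,X)$ over $\mathscr D$ satisfies (4) with $c=0$ and with $R$ the new residual.

### C. Previous Convergence Results

Steps (2) and (3) are proximal gradient steps. With step sizes in a suitable compact range, whole-sequence convergence was proved for cyclic updates by Xu and Yin [3] and by Bolte, Sabach and Teboulle [4]. Essentially periodic updates are treated in [5], [6], and $\ell_0$ dictionary learning in [7].

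Recently, Yang [8] dispensed with periodicity for randomized schedules. At every step, the selected blocks must capture a fixed fraction of the available model decrease with conditional probability bounded below. Arbitrary deterministic schedules need not satisfy this condition.

For exact minimization over two blocks, accumulation points are stationary [9]. The whole-sequence results for exact updates in [3], and for nested inner iterations in [10], assume strongly convex subproblems. The analysis of online dictionary learning in [11] assumes strictly convex surrogates and unique sparse approximations. Recovery results such as [12], [13] require a generative model and a suitable initialization.

Our summability argument adapts the Łojasiewicz technique of [4], [14]. We evaluate the inequality at an auxiliary proximal point, a device also used in [8].

## III. Dictionary Learning with the Majorization Method

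### A. Block Relaxation with an Arbitrary Schedule

A *run* on one variable, with the other held fixed, is either of the following:

- any finite, positive number of steps (2) or (3), whose constants may change from step to step;
- an exact minimization of $\phi$ over that variable.

An exact run may return any minimizer, with one convention. If $\theta=0$ and $X^G=0$, an exact dictionary run leaves $D_G$ unchanged. Some convention is necessary, since $\phi$ does not then depend on $D_G$.

**Algorithm 1**

> initialization: $D_0\in\mathscr D$ and any $X_0$
>
> for each round $t=0,1,2,\dots$
>
> 1. obtain $X_{t+1}$ from $X_t$ by a coefficient run, with $D_t$ fixed;
> 2. obtain $D_{t+1}$ from $D_t$ by a dictionary run, with $X_{t+1}$ fixed.

Every sequence of steps that updates both variables infinitely often has this form, after discarding any initial dictionary steps. Exact alternating minimization is also a special case.

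***Hypothesis* 1.** The constants $c$ of all the steps are bounded above by some $\bar c<\infty$.

The iterates remain in the compact set

$$K=\{(D,X):D\in\mathscr D,\ \phi(D,X)\le\phi(D_0,X_0)\}.$$

Hypothesis 1 therefore holds, for example, when $c$ is a fixed multiple of the relevant squared spectral norm. No uniform positive lower bound on $c$ is needed.

### B. Convergence

***Theorem* 1.** *Under Hypothesis 1, for any data and any choice of runs in Algorithm 1, the following hold.*

1. *The sequence of all dictionaries, including those inside the runs, converges to some $D^*\in\mathscr D$. The residuals also converge.*
2. *Every accumulation point of $(D_t,X_t)$ is a fixed point. Every accumulation point of the coefficients, including those inside the runs, lies in the polytope $\mathscr P=\arg\min_X\phi(D^*,X)$.*
3. *There is $\omega\in[1/2,1)$, depending only on the problem and on $K$, such that $D_t$ converges linearly if $\omega=1/2$, and otherwise*
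$$\|D_t-D^*\|=O\big(t^{-(1-\omega)/(4\omega-2)}\big).$$
4. *If $\theta>0$, then $\sum_t\|D_{t+1}-D_t\|<\infty$, and the exponent in part 3 can be doubled.*

The number $\omega$ is a Łojasiewicz exponent, defined in Lemma B.1. The implied constants may depend on the sequence.

The coefficients converge whenever $\mathscr P$ is a single point. This gives the following criterion in terms of the learning cost $F(D)=\min_X\phi(D,X)$.

***Corollary* 1.** *In Theorem 1, suppose that $D^*$ is a local minimizer of $F$ on $\mathscr D$. If $\mathscr D$ is a Frobenius ball, or if no two nonzero atoms of $D^*$ are parallel, then the coefficients converge as well.*

Both statements are proved in Appendix B.

## IV. A Synthetic Example

***Theorem* 2.** *Let $d=N=8$, $L=16$, $\lambda=2$ and $\theta=0$, with unit column-norm bounds. Use $c=3$ in every coefficient step and $c=4$ in every dictionary step. There are data, a starting point and a schedule of finite runs for which the accumulation points of the iterates form a segment of fixed points of positive length.*

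The dictionary will consist of two orthonormal sets of four atoms, which compete for four shared samples. The schedule decides which set is currently closer to its limit. A long coefficient run then transfers the shared samples to that set.

### A. An Invariant Family

Define the $4\times4$ orthogonal matrices

$$H_1=I-\tfrac12\mathbf 1\mathbf 1^T,\qquad H_2=\operatorname{diag}(-1,1,1,1)H_1.$$

We have $H_1^TH_2=I-2hh^T$, where $h$ is the first column of $H_1$. Hence all entries of $H_1$, $H_2$ and $H_1^TH_2$ are $\pm1/2$.

Put $\tau=10^{-3}$ and take the column vectors $y_0=(2+\tau,0)$, $y_\pm=(2,\pm1)$ and $y_3=(1.1,0)$. The data are

$$Y=[\,y_0\otimes I,\ \ y_+\otimes H_1,\ \ y_-\otimes H_1,\ \ y_3\otimes H_2\,].$$

Let $\Omega$ be the family of pairs

$$D=[\,p\otimes H_1,\ q\otimes H_2\,],\qquad
X=\begin{bmatrix}xH_1^T&(z+\zeta)I&(z-\zeta)I&0\\ x'H_2^T&0&0&uI\end{bmatrix},$$

where $p=(p_1,a)$ and $q=(q_1,-b)$ are unit vectors with $p_1,q_1>0$, and

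$$a,b,\zeta\in(0,\tau],\quad x,x'\in[0,\tau],\quad z\in[1-\tau,1],\quad u\in[0.1-\tau,0.1].$$

On $\Omega$ we have $p_1,q_1\ge1-\tau^2$, $\|D\|_{\rm op}^2\le2$ and $\|X\|_{\rm op}^2<3$. The two step constants are therefore admissible. The residual has the same block form as $Y$, with vectors

$$r_0=y_0-xp-x'q,\qquad r_\pm=y_\pm-(z\pm\zeta)p,\qquad r_3=y_3-uq.$$

*Coefficient step.* The vectors $r_\pm$ and $r_3$ have norm below $2$. In the three zero blocks of $X$, the entries of $D^TR$ thus have magnitude below $\mu=1$, so these blocks remain zero. In the other blocks, thresholding gives the simultaneous updates

$$z^+=\frac{2z+2p_1-1}{3},\qquad \zeta^+=\frac{2\zeta+a}{3},\qquad u^+=\frac{2u+1.1q_1-1}{3}, \tag{6}$$

$$\begin{aligned}
x^+&=\tfrac13\big[2x+(2+\tau)p_1-2-x'\langle p,q\rangle\big]_+,\\
x'^+&=\tfrac13\big[2x'+(2+\tau)q_1-2-x\langle p,q\rangle\big]_+,
\end{aligned} \tag{7}$$

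where $[\cdot]_+$ is the positive part. Since $\langle p,q\rangle>0$, these updates preserve $\Omega$.

*Dictionary step.* Before projection, the dictionary is $[\tilde p\otimes H_1,\tilde q\otimes H_2]$, where

$$\begin{aligned}
\tilde p&=\Big(1-\frac{x^2+2z^2+2\zeta^2}{4}\Big)p-\frac{xx'}4q+\frac x4y_0+\Big(z,\frac\zeta2\Big),\\
\tilde q&=\Big(1-\frac{x'^2+u^2}{4}\Big)q-\frac{xx'}4p+\frac{x'}4y_0+\frac u4y_3.
\end{aligned}$$

The leading scalar factors lie in $[0.499,0.501]$ and $[0.997,0.998]$, respectively. Also $\|\tilde p\|\in[1.49,1.51]$ and $\|\tilde q\|\in[1.02,1.03]$. The projection therefore normalizes both vectors, and their second coordinates give

$$0.33\,\zeta\le a^+\le0.34(a+\zeta)+\tau^2b,\qquad 0.96\,b\le b^+\le0.98\,b+\tau^2a. \tag{8}$$

This step also preserves $\Omega$.

### B. The Schedule

*Proof of Theorem 2:* We establish three facts, each valid from any point of $\Omega$.

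*(a) A sufficiently long dictionary run gives $b\le a/2$.* During the run, $\zeta>0$ is fixed. Let $\bar a$ and $\bar b$ be the upper limits of $a$ and $b$ under repeated dictionary steps. By (8),

$$\bar b\le50\tau^2\bar a,\qquad 0.66\,\bar a\le0.34\,\zeta+\tau^2\bar b.$$

Hence $\bar a\le\zeta$ and $\bar b\le50\tau^2\zeta$. On the other hand, $a\ge0.33\zeta$ after every step.

*(b) Sufficiently many alternations of single steps give $a\le b/2$.* Put $M=\max(a,\zeta)$. By (8) and (6), a dictionary step followed by a coefficient step gives

$$M^+\le0.9M+\tau^2b,\qquad b^+\ge0.96b.$$

Consequently $\limsup M/b\le\tau^2/0.06<1/2$.

*(c) If $a\le b/2$, a sufficiently long coefficient run gives $x\ge0.9\tau$ and $x'\le0.1\tau$. If $b\le a/2$, the same holds with $x$ and $x'$ exchanged.* Since $0<\langle p,q\rangle<1$, the map (7) is a contraction. Suppose that $a\le b/2$, and put

$$\hat x=(2+\tau)p_1-2\in[0.99\tau,\tau].$$

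The point $(\hat x,0)$ is fixed by (7) provided that

$$(2+\tau)(p_1-q_1)\ge\hat x\,(1-\langle p,q\rangle).$$

This inequality holds because $p_1-q_1\ge(b^2-a^2)/2\ge3b^2/8$ and $1-\langle p,q\rangle\le b^2+ab\le3b^2/2$. The other case is symmetric.

Start in $\Omega$ with one coefficient step, and then repeat (a), (c), (b), (c) indefinitely. Every run is finite, and both $x\le0.1\tau$ and $x\ge0.9\tau$ occur infinitely often.

By Theorem 1, $(a,b)$ converges. Both $a\le b/2$ and $b\le a/2$ recur, so the limit is $(0,0)$. By (6), $z\to1$, $\zeta\to0$ and $u\to0.1$. Part 2 of Theorem 1 forces $x+x'=\tau$ at every accumulation point. The update formulas show that all points with these values and $x,x'\ge0$ are fixed points.

Finally, the individual step lengths tend to zero by (10) below. The accumulation set is therefore connected [1, Proposition B.1]. It is a closed connected subset of a segment and contains at least two points. ∎

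## V. Conclusions

For objective (1) on the convex admissible sets considered here, the dictionary converges however the work is divided between the two variables, provided that both are updated infinitely often with bounded majorization constants. The same holds for exact runs with the stated convention on unused atoms. The coefficients can keep moving between equally good representations in the limiting dictionary.

Our example uses symmetric data, and we do not know whether the coefficients converge under every schedule for generic data. We also leave open whether $\sum_t\|D_{t+1}-D_t\|$ is always finite when $\theta=0$.

## Appendix A: Estimates for a Single Run

Both subproblems have the form

$$f(u)=\|y-Au\|^2+g(u),$$

with $A$ linear and $g$ proper, closed and convex. A step from $u$ minimizes

$$Q_c(z;u)=f(z)+c\|z-u\|^2-\|A(z-u)\|^2,\qquad \|A\|_{\rm op}^2\le c\le\bar c.$$

Denote the minimizer by $T_cu$. The function $Q_c(\cdot;u)$ majorizes $f$ and is $2c$-strongly convex. This yields the standard proximal gradient inequality (see [15]): for $u^+=T_cu$ and all $z$,

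$$f(u^+)+c\|z-u^+\|^2\le f(z)+c\|z-u\|^2-\|A(z-u)\|^2. \tag{9}$$

Taking $z=u$ gives

$$c\|u^+-u\|^2\le f(u)-f(u^+). \tag{10}$$

The optimality condition is $2(cI-A^*A)(u-u^+)\in\partial f(u^+)$, so

$$\operatorname{dist}(0,\partial f(u^+))\le2c\|u^+-u\|. \tag{11}$$

***Lemma* A.1.** *Assume $\bar c\ge\|A\|_{\rm op}^2$. Let a run lead from $u$ to $v$, with $\Delta=f(u)-f(v)$. Let $w$ be any iterate of the run, and put $\bar u=T_{\bar c}u$. Then:*

- *(a) $\|A(w-u)\|^2\le2\Delta$ and $\|w-v\|\le\|u-v\|$;*
- *(b) $\operatorname{dist}(0,\partial f(v))\le2\sqrt{\bar c\Delta}$;*
- *(c) $\bar c\|\bar u-u\|^2\le\Delta$, $\ \operatorname{dist}(0,\partial f(\bar u))\le2\sqrt{\bar c\Delta}$, and $f(v)-\Delta\le f(\bar u)\le f(u)$.*

*Proof:* For an exact run, $0\in\partial f(v)$. Hence $\Delta\ge\|A(u-v)\|^2$, and (a) and (b) follow.

Otherwise let the iterates be $u^0=u,u^1,\dots$, with constants $c_n$, and let $w=u^k$ with $k\ge1$. For each $n<k$, apply (9) with $z=u$ and with $z=w$. Divide by $c_n$ and sum all these inequalities. The distance terms telescope to $-\|u-w\|^2$ for the first choice and to $+\|u-w\|^2$ for the second, so they cancel. Since $f(w)\le f(u^{n+1})$, we obtain

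$$\sum_{n<k}\frac{\|A(u-u^n)\|^2+\|A(w-u^n)\|^2}{c_n}\le\Delta\sum_{n<k}\frac1{c_n}.$$

Each numerator is at least $\|A(w-u)\|^2/2$, which proves the first claim in (a). Taking $z=v$ in (9) shows that $\|u^n-v\|$ is nonincreasing, which proves the second. Part (b) follows from (10) and (11) for the last step.

For either kind of run, $f(v)\le Q_{\bar c}(\bar u;u)$. For a run of steps, this is because

$$f(v)\le f(u^1)\le\min Q_{c_0}(\cdot;u)\le\min Q_{\bar c}(\cdot;u).$$

Strong convexity gives $Q_{\bar c}(\bar u;u)+\bar c\|\bar u-u\|^2\le f(u)$, and hence $\bar c\|\bar u-u\|^2\le\Delta$. It follows that

$$f(v)\le Q_{\bar c}(\bar u;u)\le f(\bar u)+\Delta.$$

The remaining claims follow from (10) and (11). ∎

## Appendix B: Convergence Study of the Algorithm

Enlarge $\bar c$ so that it bounds $\|D\|_{\rm op}^2$ and $\|X\|_{\rm op}^2$ on $K$. Let $\Phi$ be $\phi$ plus the indicator function of $\mathscr D$. It is the sum of a smooth function and a block-separable convex function, so its limiting subdifferential is the product of the two partial convex subdifferentials.

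### A. Two General Lemmas

We use the following result of Bolte, Daniilidis and Lewis [16, Theorem 3.1]. Let $f$ be subanalytic, with closed domain on which it is continuous. Near each critical point $\bar z$, an inequality

$$|f(z)-f(\bar z)|^\omega\le C\operatorname{dist}(0,\partial f(z))$$

holds with some $\omega\in[0,1)$. The same is true near noncritical points of the domain, because $\partial f$ has a closed graph. The semialgebraic function $\Phi$ meets these assumptions.

***Lemma* B.1.** *There is $\omega\in[1/2,1)$ with the following property. For every real $\phi^*$, there is $C$ such that*

$$|\Phi(z)-\phi^*|^\omega\le C\operatorname{dist}(0,\partial\Phi(z))$$

*for all $z\in K$ with $\Phi(z)$ sufficiently close to $\phi^*$.*

*Proof:* Cover $K$ by finitely many of the above neighborhoods, with centers $z_k$, on which $|\Phi-\Phi(z_k)|\le1$. Let $\omega$ be the largest of their exponents and $1/2$. If $\Phi(z_k)=\phi^*$, the claim holds in that neighborhood. Otherwise, $\operatorname{dist}(0,\partial\Phi(z))$ is bounded away from zero at those of its points where $\Phi(z)$ is close to $\phi^*$. ∎

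The next lemma shows that a sequence converges even if control of its steps degenerates near finitely many points.

***Lemma* B.2.** *Let $\eta_t\ge0$ be summable, and put $\varepsilon_t=\sum_{s\ge t}\eta_s$. Let $S$ be a nonempty finite subset of a Euclidean space, and let $\delta_t=\|U_{t+1}-U_t\|$. Suppose that, for all large $t$,*

$$\delta_t\le C\sqrt{\eta_t},\qquad\text{and}\qquad \delta_t\operatorname{dist}(U_t,S)\le C\eta_t\ \text{ whenever }\operatorname{dist}(U_t,S)\ge C\varepsilon_t.$$

*Then $U_t$ converges to some $U^*$, and $\|U_t-U^*\|=O(\sqrt{\varepsilon_t})$.*

*Proof:* Fix a large $t$ and put $r=\sqrt{\varepsilon_t}$. If $r=0$, the sequence is constant from $t$ on. Otherwise, we may assume that $C\varepsilon_s\le r$ for all $s\ge t$.

Consider the segments $[U_s,U_{s+1}]$ for $s\ge t$. Those with $\operatorname{dist}(U_s,S)\ge r$ have total length at most $C\varepsilon_t/r=Cr$. Each of the others lies in a ball of radius $(1+C)r$ about a point of $S$.

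For $k>t$ with $U_k\ne U_t$, project the polygonal path from $U_t$ to $U_k$ onto the line through its endpoints. The projection covers an interval of length $\|U_k-U_t\|$. By the preceding paragraph, its measure is at most $Cr+2|S|(1+C)r$. Thus the sequence is Cauchy, with the stated bound. ∎

### B. Convergence of Block-Relaxed Dictionary Learning

Put

$$\phi_t=\phi(D_t,X_t),\quad \Delta_t=\phi_t-\phi_{t+1},\quad \eta_t=\sqrt{\Delta_t}+\sqrt{\Delta_{t+1}},\quad \varepsilon_t=\sum_{s\ge t}\eta_s.$$

The values $\phi_t$ decrease to a limit $\phi^*$. Each run in round $t$ decreases $\phi$ by at most $\Delta_t$. Let $R_t=Y-D_tX_{t+1}$, and let $\bar D_t$ be the result of an auxiliary dictionary step from $(D_t,X_{t+1})$ with constant $\bar c$.

From now on, estimates hold for all sufficiently large $t$. The letter $C$ and the constants in $O(\cdot)$ are independent of $t$.

***Proposition* B.1.** *The sequence $\eta_t$ is summable. Its tail $\varepsilon_t$ decays geometrically if $\omega=1/2$, and is $O(t^{-(1-\omega)/(2\omega-1)})$ otherwise. The residuals converge to some $R^*$, and $\|R_t-R^*\|\le C\varepsilon_t$.*

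*Proof:* Put $z_t=(\bar D_t,X_{t+1})\in K$. Lemma A.1(c) gives $\|\bar D_t-D_t\|\le C\sqrt{\Delta_t}$ and a partial subgradient in $D$ at $z_t$ of norm at most $C\sqrt{\Delta_t}$.

Lemma A.1(b) gives a partial subgradient in $X$ of that size at $(D_t,X_{t+1})$. Replacing $D_t$ by $\bar D_t$ changes the gradient of the smooth term by at most $C\sqrt{\Delta_t}$. Hence

$$\operatorname{dist}(0,\partial\Phi(z_t))\le C\sqrt{\Delta_t},\qquad \phi_{t+1}-\Delta_t\le\Phi(z_t)\le\phi_t. \tag{12}$$

Put $e_t=\phi_t-\phi^*$. Lemma B.1 and (12) imply

$$e_t\le|\Phi(z_t)-\phi^*|+2\Delta_t\le C\Delta_t^{1/(2\omega)}.$$

Thus $e_t^{2\omega}\le C(e_t-e_{t+1})$. If some $e_t$ vanishes, all later $\Delta_t$ vanish. Otherwise, concavity gives

$$\sqrt{\Delta_t}\le C\Delta_te_t^{-\omega}\le C\big(e_t^{1-\omega}-e_{t+1}^{1-\omega}\big),$$

so $\varepsilon_t\le Ce_t^{1-\omega}$. For $\omega=1/2$, $e_t$ decays geometrically. For $\omega>1/2$, convexity gives

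$$e_{t+1}^{1-2\omega}-e_t^{1-2\omega}\ge(2\omega-1)e_t^{-2\omega}\Delta_t\ge1/C,$$

so $e_t=O(t^{-1/(2\omega-1)})$.

By Lemma A.1(a), any two residuals in round $t$ differ by at most $C\sqrt{\Delta_t}$. Summing these bounds proves the last assertion. ∎

Convergence of the residuals does not control an atom with vanishing coefficients. For that we compare correlations before and after the dictionary run. Write $d_i$, $d_i^+$ and $r_j$ for the columns of $D_t$, $D_{t+1}$ and $R_t$. Write $X=X_{t+1}$ and $\sigma_{ij}=\operatorname{sign}x_{ij}$.

***Lemma* B.3.** *For each fixed $\epsilon>0$ and all large $t$,*

$$|\sigma_{ij}\langle d_i,r_j\rangle-\mu|\le C\eta_t\qquad\text{if }x_{ij}\ne0, \tag{13}$$

$$|\langle d_i^+,r_j\rangle|\le\mu+C\eta_t\qquad\text{for all }i,j, \tag{14}$$

$$|\sigma_{ij}\langle d_i^+,r_j\rangle-\mu|\le C\eta_t\qquad\text{if }|x_{ij}|\ge\epsilon. \tag{15}$$

*Proof:* The partial subdifferential in $X$ is $-2D^TR+\lambda\,\partial\|X\|_1$. Thus (13) follows from Lemma A.1(b).

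Let $\bar X$ be the result of an auxiliary coefficient step from $(D_{t+1},X_{t+1})$ with constant $\bar c$. Apply Lemma A.1(c) to the coefficient run of round $t+1$. It gives $\|\bar X-X\|\le C\eta_t$ and a partial subgradient at $(D_{t+1},\bar X)$ of norm at most $C\eta_t$. The residual at that point is within $C\eta_t$ of $R_t$. This proves (14). If $|x_{ij}|\ge\epsilon$, then $\bar x_{ij}$ has sign $\sigma_{ij}$ for large $t$, which proves (15). ∎

***Proposition* B.2.** *If $\theta=0$, then $D_t$ converges to some $D^*$, and $\|D_t-D^*\|=O(\sqrt{\varepsilon_t})$.*

*Proof:* Fix a group $G$, with radius $\rho$. Put $U=(D_t)_G$, $U^+=(D_{t+1})_G$ and $\delta=\|U^+-U\|$. We verify the hypotheses of Lemma B.2. If $X^G=0$, then $\delta=0$. We may therefore assume that $m=\|X^G\|_1>0$. None of the constants below depends on $m$.

*Step 1: the direction of movement.* Define

$$V(R)=R(X^G)^T/m.$$

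Since $\|X^G\|\le m$, this map is 1-Lipschitz. Let $\mathscr V$ be the convex hull of the matrices $V(R)$, as $R$ ranges over the residuals of the dictionary run, including its endpoints. By Lemma A.1(a), $\mathscr V$ lies within $C\eta_t$ of $V(R_t)$.

Average (13) and (14) with the weights $|x_{ij}|/m$. This gives, for every $W\in\mathscr V$,

$$\langle W,U\rangle\ge\mu-C\eta_t,\qquad \langle W,U^+\rangle\le\mu+C\eta_t. \tag{16}$$

In particular, $\langle W,U\rangle>0$ and $\|W\|\ge\mu/(2\rho)$. Since the diameter of $\mathscr V$ tends to zero, any two of its elements have positive inner product.

*Step 2: the whole run acts like one step.* We claim that

$$U^+=\alpha U+\beta W,\qquad W\in\mathscr V,\quad\alpha\in[0,1],\quad\beta\ge0, \tag{17}$$

where either $\alpha=1$ or $\|U^+\|=\rho$.

For an exact run with final residual $R^+$, (4) reads $mV(R^+)=\gamma_GU^+$. The left side is nonzero, so $\gamma_G>0$ and $\|U^+\|=\rho$. The claim holds with $\alpha=0$.

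For a run of steps,

$$U^{n+1}=s_n\Big(U^n+\frac m{c_n}V_n\Big),\qquad V_n\in\mathscr V,\quad 0<s_n\le1,$$

and $s_n<1$ implies $\|U^{n+1}\|=\rho$. By induction, every $U^n$ has the form (17), with $\alpha=\prod_{k<n}s_k$. Step 1 then gives $\langle U^n,V_n\rangle>0$. An iterate on the sphere of radius $\rho$ is therefore followed only by iterates on that sphere. This proves the claim.

*Step 3: the length of the movement.* Put $w=W/\|W\|$ and decompose

$$U=aw+U^\perp,\qquad U^+=a^+w+\alpha U^\perp,\qquad h=\|U^\perp\|,$$

where $U^\perp$ is orthogonal to $w$. By (16) and (17), $a>0$, $a^+\ge0$ and $a^+-a\le C\eta_t$.

If $\alpha=1$, then $a^+\ge a$ and $\delta\le C\eta_t$. If $\alpha<1$, then

$$(a^+)^2+\alpha^2h^2=\rho^2\ge a^2+h^2.$$

Thus again $a^+\ge a$, and

$$(1-\alpha)h^2\le(a^+)^2-a^2\le C\eta_t.$$

In both cases $\delta\le C\eta_t+(1-\alpha)h$. Since $h\le\rho$, it follows that

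$$\delta^2\le C\eta_t,\qquad \delta h\le C\eta_t. \tag{18}$$

*Step 4: $h$ can be small only near a finite set.* For a nonempty set $J\subseteq G\times\{1,\dots,L\}$ and signs $\sigma\in\{\pm1\}^J$, define a linear map on matrices $Z$ with columns $z_i$, $i\in G$, by

$$M_{J,\sigma}Z=\big(\sigma_{ij}\langle z_i,r_j^*\rangle\big)_{(i,j)\in J}.$$

Here $r_j^*$ are the columns of the limiting residual $R^*$. Let $S$ be the set of points $\mu M_{J,\sigma}^\dagger\mathbf 1$, where $\dagger$ denotes the pseudoinverse. There are finitely many of these maps, and they do not depend on $t$. Hence $S$ is finite and their pseudoinverses have a common norm bound.

Take $J$ and $\sigma$ to be the support and signs of $X^G$, and write $M=M_{J,\sigma}$. By (13) and Proposition B.1,

$$\|MU-\mu\mathbf 1\|\le C\varepsilon_t.$$

Moreover, $V(R^*)$ lies in the range of $M^*$, and $\|W-V(R^*)\|\le C\varepsilon_t$. As $a/\|W\|$ is bounded, the distance from $U$ to that range is at most $h+C\varepsilon_t$. The identity

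$$U-\mu M^\dagger\mathbf 1=(I-M^\dagger M)U+M^\dagger(MU-\mu\mathbf 1)$$

now yields

$$\operatorname{dist}(U,S)\le h+C_1\varepsilon_t$$

for a constant $C_1$. Whenever $\operatorname{dist}(U,S)\ge2C_1\varepsilon_t$, we therefore have $h\ge\operatorname{dist}(U,S)/2$. Together with (18), this verifies the hypotheses of Lemma B.2. Apply that lemma to each group. ∎

With the joint sparsity penalty, an atom in use cannot have vanishing coefficients, and a stronger estimate holds.

***Proposition* B.3.** *If $\theta>0$, then $\|D_{t+1}-D_t\|\le C\eta_t$.*

*Proof:* Fix $i$, and let $\bar d_i$ be column $i$ of $\bar D_t$. Recall that $\|\bar d_i-d_i\|\le C\eta_t$. If $\bar d_i\ne0$, then (4) for the auxiliary step gives

$$R_tx^i=\kappa\bar d_i+O(\eta_t),\qquad \kappa\|\bar d_i\|\ge\theta/2, \tag{19}$$

for a scalar $\kappa$.

Suppose first that $x^i=0$. Then (19) is impossible for large $t$, so $\bar d_i=0$ and $\|d_i\|\le C\eta_t$. By (5), a run of steps multiplies $d_i$ by a number in $[0,1]$. An exact run sets it to zero. In either case $\|d_i^+-d_i\|\le C\eta_t$.

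Now suppose that $x^i\ne0$. By (13), $\|d_i\|$ and $\|\bar d_i\|$ are bounded away from zero. Then (19) shows that $\kappa$ is bounded and that $m=\|x^i\|_1$ is bounded away from zero. Hence $|x_{ij}|\ge\epsilon$ for some $j$, where $\epsilon>0$ is independent of $t$.

Iterate (5), or use (4) for an exact run. Together with Lemma A.1(a), this gives

$$d_i^+=\alpha d_i+\beta v,\qquad \alpha\in[0,1],\quad\beta\ge0,\quad v=R_tx^i/m+O(\eta_t).$$

By (19), $\|v\|$ is bounded away from zero, so $\beta$ is bounded. Also $v=(\kappa/m)d_i+O(\eta_t)$. Therefore

$$d_i^+=\nu d_i+O(\eta_t)$$

with $\nu$ bounded. Take the inner product with $\sigma_{ij}r_j$ and use (13) and (15). We obtain $\mu=\nu\mu+O(\eta_t)$, so $\nu=1+O(\eta_t)$. ∎

*Proof of Theorem 1:* Propositions B.1–B.3 give the convergence of $D_t$ and of the residuals, together with parts 3 and 4. By Lemma A.1(a), every dictionary inside round $t$ is within $\|D_{t+1}-D_t\|$ of $D_{t+1}$. This completes part 1.

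Suppose that $X_{t+1}\to X^*$ along a subsequence. Along it, $z_t\to(D^*,X^*)$. By (12) and the closedness of the graph of $\partial\Phi$, we have $0\in\partial\Phi(D^*,X^*)$. Since $\Phi$ is convex in each variable, $(D^*,X^*)$ is a fixed point. In particular, $\phi^*=\min_X\phi(D^*,X)$.

Any accumulation point $\tilde X$ of the inner coefficient iterates satisfies $\phi(D^*,\tilde X)=\phi^*$ by monotonicity and continuity. It therefore belongs to $\mathscr P$. Finally, strict convexity of the squared error shows that all points of $\mathscr P$ share the same product $D^*X$, and hence the same $\ell_1$ norm. Thus

$$\mathscr P=\{X:\ D^*X=D^*X^*,\ \|X\|_1\le\|X^*\|_1\},$$

which is a polytope. ∎

*Proof of Corollary 1:* For $X\in\mathscr P$ and admissible $D$ near $D^*$,

$$\phi(D,X)\ge F(D)\ge F(D^*)=\phi(D^*,X).$$

By convexity, $D^*$ minimizes $\phi(\cdot,X)$ over $\mathscr D$ for every $X\in\mathscr P$.

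Suppose that $\mathscr P$ is not a single point. The lasso separates over the samples, so $\mathscr P$ contains two matrices that differ in only one column $j$. Their difference in that column is a vector $n\ne0$ with $D^*n=0$.

If $n_i\ne0$, one of the two coefficients is nonzero, so $|\langle d_i^*,r_j^*\rangle|=\mu$. In particular, $d_i^*\ne0$ and $r_j^*\ne0$. Subtracting the two optimality conditions (4), with $c=0$, gives

$$n_ir_j^*=\kappa_Gd_i^*\qquad(i\in G,\ n_i\ne0)$$

for some scalars $\kappa_G$. All these atoms are therefore parallel to $r_j^*$. There are at least two of them, since $D^*n=0$.

If there is only one group, multiply by $n_i$ and sum. This gives $\|n\|^2r_j^*=\kappa_GD^*n=0$, a contradiction. Under either hypothesis, $\mathscr P$ is a single point, and part 2 of Theorem 1 applies. ∎
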